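# The Shuffle Cost of Cluster-Level Disconnection Tolerance in Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cartesian product placement of Li, Cheng, and Wu keeps every file available as long as one cluster loses fewer workers than its replication level. We ask what this tolerance costs in the Shuffle phase of a run in which no worker disconnects or arrives. For $C\ge2$ identical clusters with replication level $t\ge2$ and one Reduce function per worker, earlier results place the best coding gain between $Ct-1$ and $Ct$. We construct a linear Shuffle with gain
$$\frac{(Ct-1)Z}{Z-1},\qquad Z=\sum_{j=0}^{C}\binom{C-1/t}{j}t^j .$$
Over all placements with the same storage and tolerance, this gain is optimal among linear schemes. Among all schemes, it is optimal when $C\le t+1$ and within a factor $1.0003$ of optimal otherwise. For two clusters with arbitrary sizes and replication levels at least $2$, we determine the optimal load over all such placements and all schemes.

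## I. Introduction

In MapReduce [1], workers compute intermediate values (IVs) from stored files and exchange them in a Shuffle phase. Coded distributed computing (CDC) [2] trades storage for Shuffle traffic. If identical workers store each file $\tau$ times, the optimal scheme divides the uncoded load by $\tau$. Its placement uses every set of $\tau$ workers, regardless of which workers are likely to fail together.

Li, Cheng, and Wu [3] group workers into clusters and use a Cartesian product of cluster-wise placements, with $t_c$ copies of each file in cluster $c$. All files then survive if a single cluster $c$ loses fewer than $t_c$ workers, even when every other cluster is lost. This protection is arranged in advance, so it also affects runs without failures. For identical clusters and no arrivals, their coding gain is $\tau-1$, where $\tau=\sum_ct_c$. We ask how much of this loss is forced by the tolerance itself, when both the placement and the Shuffle may be redesigned.

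There are two obstacles. First, the converse of [2] depends only on the total number of copies and cannot detect the clusters. Second, an optimal receiver may have to combine messages from different senders, so the problem does not split into one broadcast problem per sender. Our contributions, for replication levels at least $2$, are the following.

- For identical clusters, we give a linear Shuffle that strictly improves on [3] under the same placement. All workers learn a common array through its marginals, and the array is constrained so that the required symbols can be computed locally.
- For these clusters, we prove a matching converse for linear schemes under every tolerant placement. For unrestricted schemes, our converse matches when $C\le t+1$ and is within $0.03\%$ otherwise. The gain exceeds $\tau-1$ by an amount exponentially small in $C$, so the tolerance costs almost a full unit of gain when there are many clusters.
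- For two heterogeneous clusters, we obtain the exact optimal load among all schemes and tolerant placements.

### A. Related Work

**Product placements.** The Cartesian product in [3] comes from the construction of Wang et al. [5], applied to the Maddah-Ali–Niesen placement [4]. The approximation guarantees of [3] concern one-shot XOR delivery and allow placements that are not tolerant. The case $t_c=1$, which we do not treat, is the hypercube design of Woolsey et al. [6]. They achieve gain $C-1$ and observe that gain $2$ is possible for $C=2$.

**Optimal delivery.** Wang and Wu [7] decode jointly from several messages under a given placement and give conditions under which the bound of [2] is met. That bound is not tight in our setting. Yapar et al. [8] solve device-to-device caching with uncoded placement when each bit is decoded from one sender. Wan et al. [9] find the optimal server delivery for a fixed multi-access placement, using the acyclic index coding bound.

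**Techniques.** Our converses use Shearer's inequality [10]. Its special case, Han's inequality, was applied to caching in [11]. Letting all workers recover a common object is inspired by communication for omniscience [12], and the delivery by levels resembles the phases of [13]. We choose coding matrices by the nonvanishing polynomial argument of network coding [14].

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. We abbreviate $B\cup\{c\}$ and $B\setminus\{c\}$ to $B+c$ and $B-c$. The restriction of a tuple $x$ to the positions in $B$ is $x_B$. For real $\sigma$, $\binom{\sigma}{j}=\sigma(\sigma-1)\cdots(\sigma-j+1)/j!$.

### C. Paper Organization

Sections II and III contain the model and the theorems. Section IV evaluates the bounds, Section V treats the smallest case, and Section VI builds the general scheme. Section VII lists what remains open. The appendices prove the converses and the two-cluster result.

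## II. System Model

### A. Problem Formulation

There are $N$ files, $Q$ output functions, and $K$ workers in $C\ge2$ clusters $\mathcal K_1,\dots,\mathcal K_C$ of sizes $K_c$. Each worker of cluster $c$ stores $t_cN/K_c$ files, where $t_c$ is an integer with $2\le t_c<K_c$. Put $\tau=\sum_ct_c$.

Each function is assigned to one worker. An assignment is *cluster-uniform* if workers in the same cluster hold equally many functions.

**Map Phase:** A worker storing file $m$ computes the IVs $v_{q,m}$, $q\in[Q]$. The IVs are independent and uniform on $T$ bits. As in [3], $N$ and $T$ may be taken to be suitable multiples.

**Shuffle Phase:** Worker $k$ broadcasts a fixed-length function $X_k$ of its IVs. The load $L$ is the total number of bits sent, divided by $NQT$. A scheme is *linear* if the IVs are vectors over a finite field and every $X_k$ is linear in them.

**Reduce Phase:** Worker $k$ *requests* the set $\mathcal U_k$ of IVs that belong to its functions and to files it lacks. It must recover them without error from its own IVs and $X=(X_1,\dots,X_K)$.

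Let $D_c=\sum_{k\in\mathcal K_c}|\mathcal U_k|/(NQ)$. The uncoded load is $D=\sum_cD_c$, and the *coding gain* is $D/L$. With one function per worker, $D_c=(K_c-t_c)/K$.

**Definition 1 (Tolerant placement).** A placement is tolerant if every file keeps a copy whenever at least one cluster $c$ loses fewer than $t_c$ workers.

Equivalently, *every file has exactly $t_c$ copies in each cluster $c$*. Indeed, a file with fewer copies is lost when its holders in cluster $c$ and all other clusters disconnect. Since cluster $c$ stores $t_cN$ copies in total, no file can have more. The reverse implication is immediate.

### B. Preliminaries

**Definition 2 (Cartesian placement [3]).** The files form equal batches indexed by $(\mathcal T_1,\dots,\mathcal T_C)$, where $\mathcal T_c$ is a $t_c$-subset of $\mathcal K_c$. A batch is stored by the workers in $\bigcup_c\mathcal T_c$.

**Lemma 1 (Shearer [10]).** Suppose every IV of a set $\mathcal S$ lies in exactly $s$ of the subsets $\mathcal S_k\subseteq\mathcal S$. Then
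$$\sum_kI(X;\mathcal S_k)\le s\,I(X;\mathcal S),$$
also conditionally on any IVs outside $\mathcal S$.

This form follows from Shearer's inequality $\sum_kH(\mathcal S_k|X)\ge sH(\mathcal S|X)$ and the independence of the IVs.

## III. Main Results

When all $t_c$ equal $t$, define
$$z_j=\binom{C-1/t}{j}t^j,\qquad Z=\sum_{j=0}^Cz_j,\qquad L_{\rm tol}=\frac{D}{\tau-1}\Bigl(1-\frac1Z\Bigr).$$
The terms satisfy
$$z_0=1,\qquad (j+1)z_{j+1}=(\tau-1-tj)z_j. \tag{1}$$

**Theorem 1 (Achievable load).** Let all $t_c$ equal $t\ge2$, and let the assignment be cluster-uniform with $D_1=\dots=D_C$. Under the Cartesian placement, a linear scheme achieves load $L_{\rm tol}$.

*Proof:* See Section VI. ∎

The hypotheses hold for identical clusters with one function per worker. For unequal sizes, they hold when the number of functions per worker is proportional to $1/(K_c-t)$.

**Theorem 2 (Converse for equal replication).** Let all $t_c$ equal $t\ge2$. For any cluster sizes, tolerant placement, and assignment:

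(a) every linear scheme has $L\ge L_{\rm tol}$;

(b) if $C\le t+1$, every scheme has $L\ge L_{\rm tol}$;

(c) for all $C$, every scheme has $L\ge L_{\rm tol}/1.0003$.

*Proof:* See Appendix C. ∎

**Theorem 3 (Converse for unequal replication).** Let $t_{\max}=\max_ct_c$. For any tolerant placement and assignment, every scheme has
$$L\ge\frac{D}{\tau-1}\Bigl(1-(t_{\max}+1)^{-(\tau-1)/t_{\max}}\Bigr).$$

*Proof:* See Appendix B. ∎

If all workers have equal storage and one function each, the load of [3, Corollary 1] is $D/(\tau-1)$ for any cluster sizes. Theorem 3 shows that, for bounded $t_{\max}$, this load approaches the optimum over tolerant placements exponentially fast in $C$.

**Theorem 4 (Two heterogeneous clusters).** Let $C=2$ and $t_1,t_2\ge2$, and let the assignment be cluster-uniform. The minimum load over all tolerant placements and all schemes is $\max\{L_0,L_1,L_1',L_2,L_2'\}$, where
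$$L_0=\frac{(t_1t_2-1)D}{(\tau-1)t_1t_2-1},\qquad L_1=\frac{t_2D_1+D_2}{t_2(t_1+1)},\qquad L_1'=\frac1\tau\Bigl(D+\frac{(t_2-1)D_1}{t_2(t_1+1)}\Bigr),$$
and $L_2,L_2'$ are obtained by exchanging the clusters. A linear scheme under the Cartesian placement attains this minimum.

*Proof:* See Appendix D. ∎

## IV. Numerical Results

The table lists coding gains for identical clusters with one function per worker. They do not depend on the cluster size.

| $(C,t)$ | Scheme of [3] | Theorem 1 (linear optimum) | Our upper bound, all schemes | Upper bound of [2] |
|---|---|---|---|---|
| $(2,2)$ | 3 | 3.6667 | 3.6667 | 4 |
| $(2,3)$ | 5 | 5.5 | 5.5 | 6 |
| $(3,2)$ | 5 | 5.3333 | 5.3333 | 6 |
| $(3,3)$ | 8 | 8.1935 | 8.1935 | 9 |
| $(4,2)$ | 7 | 7.1509 | 7.1530 | 8 |
| $(5,2)$ | 9 | 9.0642 | 9.0646 | 10 |

For $(K_1,t_1)=(6,3)$ and $(K_2,t_2)=(4,2)$ with one function per worker, Theorem 4 gives load $49/450\approx0.109$. The scheme of [3] has load $0.125$, and the lower bound of [2] is $0.1$.

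## V. Illustrative Example

Take clusters $\{a_0,a_1,a_2\}$ and $\{b_0,b_1,b_2\}$ with $t=2$ and one function per worker, so that $D=1/3$. File $(i,j)$ is stored by all workers except $a_i$ and $b_j$. Let $A_{ij}$ and $B_{ij}$ be bits that $a_i$ and $b_j$, respectively, request from it. Form
$$\begin{aligned}
s_1&=A_{01}\oplus A_{11}\oplus A_{21}, & s_3&=B_{11}\oplus B_{12},\\
s_2&=A_{02}\oplus A_{12}\oplus A_{22}, & s_4&=B_{20}\oplus B_{21}\oplus B_{22}.
\end{aligned}$$
Worker $b_0$ sends $s_1\oplus s_2$ and $s_1\oplus s_3$. Worker $a_0$ sends $s_3\oplus s_4$.

Each $a_i$ can compute $s_3$ or $s_4$, and each $b_j$ can compute $s_1$ or $s_2$. Hence every worker learns all four sums and extracts its own bits from them. Three transmissions deliver eleven bits. Repeating this over all labelings of the workers and both orders of the clusters gives $L=1/11$, compared with $1/9$ in [3].

Worker $a_1$ needs both senders to decode. This feature is unavoidable: if each bit must be decoded from a single sender's message, then $L\ge5/54>1/11$ (Remark 1 in Appendix A).

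## VI. General Achievable Scheme

Subsections A and B allow unequal $t_c$. Throughout, $\mathbb F$ is a finite field of characteristic $2$.

### A. Reduction to One Box

A *box* consists of an ordered list of $t_c+1$ distinct workers from each cluster $c$, labeled $(c,0),\dots,(c,t_c)$. Its *cells* are the points $x\in\Gamma=\prod_c[0:t_c]$. Cell $x$ is the batch stored by all listed workers except $(1,x_1),\dots,(C,x_C)$. Thus worker $(c,i)$ stores cell $x$ exactly when $x_c\ne i$.

A box code of *type* $(h;d_1,\dots,d_C)$ sends $h$ symbols and delivers a total of $d_c$ requested symbols to the listed workers of cluster $c$.

Run such a code on every box, each time with fresh symbols. Permutations within clusters act transitively on the pairs formed by a worker of cluster $c$ and a batch it lacks. All these pairs therefore receive equally many symbols. For a cluster-uniform assignment and rational $\mu\ge0$, load $\mu h$ thus serves demands $\mu d_c$. Different codes can be applied to disjoint parts of the IVs, and unneeded symbols can be set to zero.

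### B. Superposition of the Requests

A *$c$-line* is a set of $t_c+1$ points that differ only in position $c$. Fix an integer $g$. For each $c$ and $x$, we will choose a space $W_{c,x}$ of functions $\Gamma\to\mathbb F^g$ that are supported on the $c$-line through $x$ and sum to zero.

Take $\dim W_{c,x}$ symbols that worker $(c,x_c)$ requests from cell $x$ as the coordinates of a function $w_{c,x}\in W_{c,x}$. Put
$$Y_c=\sum_xw_{c,x},\qquad Y=\sum_cY_c .$$

**Lemma 2.** Worker $(c,i)$ can compute $Y_{c'}(x)$ whenever $c'\ne c$ and $x_c\ne i$. Given $Y$, it recovers every $w_{c,x}$ with $x_c=i$.

*Proof:* The value $Y_{c'}(x)$ depends only on cells of the $c'$-line through $x$, all of which the worker stores. Subtracting these values from $Y$ gives $Y_c(x)$ for $x_c\ne i$. The zero sums along $c$-lines then give all of $Y_c$. On a $c$-line, $Y_c$ is the sum of the $w_{c,x}$ of that line, and the worker knows all of them except the one with $x_c=i$. ∎

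It remains to choose the spaces so that the workers can announce $Y$ cheaply.

### C. Construction of the Cell Spaces

Now let all $t_c$ equal $t$, and put $n=t+1$. Define $\beta_0=0$ and
$$\beta_a=(-1)^{a-1}\binom{1/t}{a}\Big/\binom Ca\quad(a\in[C]),\qquad \alpha_j=\binom{C-1/t}{j}\Big/\binom Cj\quad(j\in[0:C]).$$
Apart from $\beta_0$, these numbers are positive. We have $\binom ja/\binom Ca=\binom{C-a}{j-a}/\binom Cj$, and Vandermonde's identity gives $\sum_a(-1)^a\binom{1/t}{a}\binom{C-a}{j-a}=\binom{C-1/t}{j}$. This proves the first identity below. The second, for $j<C$, follows by taking differences:
$$\sum_{a=0}^j\binom ja\beta_a=1-\alpha_j,\qquad \sum_{a=0}^j\binom ja\beta_{a+1}=\alpha_j-\alpha_{j+1}=\frac{\alpha_j}{t(C-j)}. \tag{2}$$
Put $g_j=gt^j\alpha_j$. Then
$$\binom Cjg_j=gz_j,\qquad (C-j)g_{j+1}=\bigl(t(C-j)-1\bigr)g_j\quad(j<C). \tag{3}$$
Choose $g$ so that $g_C/C$ and all $g\beta_a/n^a$ are integers.

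Write $\Gamma_B=[0:t]^B$. For each nonempty $A\subseteq[C]$ and $u\in\Gamma_A$, let $R_{A,u}$ be a matrix with $g$ columns and $r_A=g\beta_{|A|}(t/n)^{|A|}$ rows. For $y\in\Gamma_B$, set
$$\Omega_y=\bigcap_{\emptyset\ne A\subseteq B}\ker R_{A,y_A}.$$
Let $G_B$ be the space of functions $f:\Gamma_B\to\mathbb F^g$ that satisfy $f(y)\in\Omega_y$ and sum to zero on every $c$-line, $c\in B$.

**Lemma 3.** If $\mathbb F$ is large enough, the matrices can be chosen so that the following hold.

(i) $\dim G_B\le g_{|B|}$ for every nonempty $B$.

(ii) For $\emptyset\ne B\ne[C]$, only $f=0$ in $G_B$ satisfies $R_{A+c,(y_A,i)}f(y)=0$ for all $A\subseteq B$, $c\notin B$, $i\in[0:t]$, and $y\in\Gamma_B$.

*Proof:* Each requirement is a lower bound on the rank of a matrix whose entries are polynomials in the entries of the $R_{A,u}$. It suffices to meet each requirement separately over $\mathbb F_2$. A suitable minor is then a nonzero polynomial for each requirement, and the product of these minors is nonzero at some point over a large extension field.

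Fix $B$ with $|B|=j$. Both requirements concern functions with zero line sums that satisfy a system
$$P_{A,y_A}f(y)=0\qquad(A\subseteq B,\ y\in\Gamma_B), \tag{4}$$
where $P_{A,u}$ has $gb_A(t/n)^{|A|}$ rows and all entries of all $P_{A,u}$ can be chosen independently.

For (i), $P_{A,u}=R_{A,u}$ and $b_A=\beta_{|A|}$, with no rows when $A=\emptyset$. By (2), $\sum_Ab_A=1-\alpha_j$.

For (ii), $P_{A,u}$ also contains the rows of all $R_{A+c,(u,i)}$ with $c\notin B$ and $i\in[0:t]$. Then $b_A=\beta_{|A|}+t(C-j)\beta_{|A|+1}$, and (2) gives $\sum_Ab_A=1$.

In either case, choose disjoint coordinate sets $J_{A,v}\subseteq[g]$ of size $gb_A/n^{|A|}$, one for each $A\subseteq B$ and $v\in\Gamma_A$. Let $P_{A,u}$ read the coordinates in $J_{A,v}$ for the $t^{|A|}$ points $v$ that differ from $u$ in every position.

Consider a coordinate in $J_{A,v}$ of a solution of (4). It vanishes at each $y$ with $y_c\ne v_c$ for all $c\in A$. The zero line sums make it vanish everywhere, by induction on the number of positions where $y_A$ and $v$ agree. Each coordinate outside all the sets $J_{A,v}$ contributes $t^j$ dimensions. The solution space therefore has dimension $gt^j(1-\sum_Ab_A)$, which is $g_j$ for (i) and $0$ for (ii). ∎

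### D. Delivery

For every nonempty $B$, select at most $g_{|B|}$ linear forms whose only common zero in $G_B$ is $0$, and give each form a sender.

*Case 1: $B\ne[C]$.* By Lemma 3, we can use forms $f\mapsto\rho f(y)$, where $\rho$ is a row of some $R_{A+c,(y_A,i)}$ with $A\subseteq B$ and $c\notin B$. The sender is $(c,i)$.

*Case 2: $B=[C]$.* Use forms that read one coordinate of one value $f(x)$. Give at most $g_C/C$ of them to each cluster. A form given to cluster $c$ is sent by a worker $(c,i)$ with $i\ne x_c$.

Let $I_c$ be the space of functions $f:\Gamma\to\mathbb F^g$ with $f(x)\in\Omega_x$ and zero sums on $c$-lines. Define $W_{c,x}$ to consist of the functions in $I_c$ that are supported on the $c$-line through $x$ and are annihilated by all Case 2 forms of worker $(c,x_c)$.

Each form selected for $B$ is evaluated on the marginal
$$Y^B(y)=\sum_{x:\,x_B=y}Y(x),$$
and its sender broadcasts the result.

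*The senders can compute their symbols.* In Case 1, $Y_c$ contributes nothing to $Y^B$, because $c\notin B$ and its $c$-line sums vanish. For $c'\ne c$, the terms $Y_{c'}(x)$ with $x_B=y$ and $x_c=i$ lie in $\Omega_x$ and are annihilated by $\rho$. The sender knows the remaining terms by Lemma 2.

In Case 2, the sender knows $Y_{c'}(x)$ for $c'\ne c$. The summands of $Y_c$ that it does not know are annihilated by its form, by the definition of $W_{c,x}$.

*Every worker learns $Y$.* We have $Y^\emptyset=0$ and $Y^B(y)\in\Omega_y$. The line sums of $Y^B$ are the values of $Y^{B-c}$, $c\in B$. They determine $Y^B$ up to an element of $G_B$, and the transmitted forms remove this ambiguity. By induction on $|B|$, every worker obtains $Y^{[C]}=Y$. It then decodes by Lemma 2.

### E. Communication Load

By (3), at most $\sum_{j\ge1}\binom Cjg_j=g(Z-1)$ symbols are sent.

The functions with zero $c$-line sums form a space of dimension $gtn^{C-1}$. Membership in $I_c$ imposes $r_An^C$ equations for each $A\ni c$. For $A\not\ni c$, only $r_Atn^{C-1}$ equations are needed, since those at $t$ points of a $c$-line imply those at the last point. In both cases the number equals $g\beta_{|A|}\sum_{B\supseteq A+c}t^{|B|}$. Hence, by (2),
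$$\dim I_c\ge\sum_{B\ni c}gt^{|B|}\Bigl(1-\sum_{A\subseteq B}\beta_{|A|}\Bigr)=\sum_{B\ni c}g_{|B|}=\frac gC\sum_{j=1}^Cjz_j .$$

Each Case 2 form lowers the dimension of at most one space $W_{c,x}$, and by at most one. Summing (1) over $0\le j<C$ gives $n\sum_{j=1}^Cjz_j=(\tau-1)Z+z_C$. Since $g_C=gz_C$,
$$d_c=\sum_x\dim W_{c,x}\ge n\dim I_c-\frac{g_C}{C}\ge\frac{g(\tau-1)Z}{C}.$$
Taking $\mu=D/(g(\tau-1)Z)$ in Subsection A gives load at most $L_{\rm tol}$. This proves Theorem 1.

## VII. Conclusion

For identical clusters with $t\ge2$, we found the largest linear coding gain compatible with cluster-level tolerance and showed that the Cartesian placement attains it. Nonlinear coding cannot improve it when $C\le t+1$. For larger $C$, we have not excluded an improvement of at most $0.03\%$. The two-cluster problem is solved for all replication levels at least $2$ and all cluster-uniform assignments. The exact load for three or more general heterogeneous clusters remains open, as does the smallest IV length at which $L_{\rm tol}$ is achievable.

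## Appendix A: A Basic Inequality

In all converse proofs, we fix the IVs that nobody requests to zero. Let $\mathcal V_k$ be the set of remaining IVs that worker $k$ holds, and let $\mathcal U^{(c)}=\bigcup_{k\in\mathcal K_c}\mathcal U_k$. With entropies divided by $NQT$, define for $B\subseteq[C]$
$$h_B=H\bigl(X\mid\mathcal U^{(c')},\,c'\notin B\bigr),\qquad \ell_{c,B}=\sum_{k\in\mathcal K_c}H\bigl(X_k\mid\mathcal U^{(c')},\,c'\notin B\bigr).$$
Then $h_\emptyset=0$ and $h_{[C]}\le L$.

**Lemma 4.** Under a tolerant placement, for $c\in B$,
$$\ell_{c,B}+D_c\le(t_c+1)h_B-h_{B-c}. \tag{5}$$

*Proof:* Condition throughout on the IVs requested by clusters outside $B$. Put $\mathcal U=\mathcal U^{(c)}$ and $\mathcal W=\bigcup_{c'\in B-c}\mathcal U^{(c')}$. For $k\in\mathcal K_c$,
$$\begin{aligned}
H(X_k)+H(\mathcal U_k)&\le I(X;\mathcal V_k)+I(X;\mathcal U_k\mid\mathcal V_k)\\
&\le I\bigl(X;(\mathcal V_k\cap\mathcal U)\cup\mathcal U_k\bigr)+I(X;\mathcal V_k\cap\mathcal W\mid\mathcal U).
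\end{aligned}$$
The first line uses encoding and decodability. The second uses the chain rule and the independence of the IVs.

Each IV of $\mathcal U$ is held by $t_c$ workers of the cluster and requested by one more. Each IV of $\mathcal W$ is held by $t_c$ of them. Summing over $k$ and applying Lemma 1 bounds the left side of (5) by $(t_c+1)(h_B-h_{B-c})+t_ch_{B-c}$. ∎

For every $B$, we have $h_B\le\sum_c\ell_{c,B}\le\sum_c\ell_{c,B+c}$. Applying (5) to each $B+c$ gives
$$D\le E_B(h):=\sum_{c=1}^C\bigl[(t_c+1)h_{B+c}-h_{B-c}\bigr]-h_B. \tag{6}$$

**Remark 1.** In Section V, suppose each requested bit is assigned to one sender, from whose message it is decoded. Fix a sender, say in cluster 1, and set all bits not assigned to it to zero. It holds all remaining bits, so the other workers have replication levels $(1,2)$.

Let $d_1,d_2$ be the remaining demands and $h$ the entropy of this sender's message. The proof of (5), without the $\ell$ term, gives $2h\ge d_1+d_2/3$ and $3h\ge d_2+d_1/2$. Hence $18h\ge5(d_1+d_2)$. Summing over senders yields $L\ge5D/18=5/54$.

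## Appendix B: Proof of Theorem 3

Let $s^*=\ln(t_{\max}+1)/t_{\max}$. Since $\ln(t+1)/t$ decreases in $t$, the numbers
$$p_c(s)=1-\frac{e^{t_cs}-1}{t_c}$$
lie in $[0,1]$ for $0\le s\le s^*$. Let $B$ contain each $c$ independently with probability $p_c(s)$. Put $\psi(s)=\mathbb E\,h_B$ and $\Delta_c=\mathbb E[h_{B+c}-h_{B-c}]$. Then
$$\mathbb E\,h_{B+c}=\psi+(1-p_c)\Delta_c,\qquad \mathbb E\,h_{B-c}=\psi-p_c\Delta_c,\qquad \psi'=-\sum_ce^{t_cs}\Delta_c .$$
Because $(t_c+1)(1-p_c)+p_c=e^{t_cs}$, averaging (6) gives
$$D\le(\tau-1)\psi-\psi'.$$
Thus $e^{-(\tau-1)s}\bigl(\psi(s)-D/(\tau-1)\bigr)$ is nonincreasing. Comparing $s=0$ with $s=s^*$, and using $\psi(0)\le L$ and $\psi(s^*)\ge0$, proves the theorem.

## Appendix C: Proof of Theorem 2

### A. Linear Schemes

*Step 1: A filtration of the transmissions.* Let $\mathsf X_k$ be the span of the linear forms sent by worker $k$, and let $\mathsf X=\sum_k\mathsf X_k$. Normalize dimensions like loads, so that $h=\dim\mathsf X\le L$. Write $\langle\mathcal S\rangle$ for the forms involving only IVs in $\mathcal S$. Decodability means that
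$$\mathsf Y_k=\mathsf X\cap\langle\mathcal V_k\cup\mathcal U_k\rangle$$
projects onto $\langle\mathcal U_k\rangle$.

If each IV lies in at most $s$ of the sets $\mathcal S_k$, then every space $\mathsf T$ of forms satisfies
$$\sum_k\dim(\mathsf T\cap\langle\mathcal S_k\rangle)\le s\dim\mathsf T. \tag{7}$$
To see this, project $\mathsf T$ isomorphically onto a set of coordinates and count those coordinates in each $\mathcal S_k$.

Let $\pi_c$ be the projection onto $\langle\mathcal U^{(c)}\rangle$. Let $\mathsf X[B]$ consist of the forms in $\mathsf X$ annihilated by every $\pi_c$ with $c\notin B$. Define
$$\mathsf F_j=\sum_{|B|\le j}\mathsf X[B],\qquad f_j=\dim\mathsf F_j,\qquad m_j=\sum_c\dim\pi_c\mathsf F_j .$$
Then $f_0=m_0=0$ and $f_C=h$. A basis of $\mathsf F_{i-1}$ extends to one of $\mathsf F_i$ by forms that each involve at most $i$ clusters. Therefore
$$m_j\le\sum_{i=1}^ji(f_i-f_{i-1}). \tag{8}$$

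*Step 2: The slack in (7).* Fix $c$. For subspaces with $\mathsf X[\{c\}]\subseteq\mathsf E\subseteq\mathsf X$, put
$$\phi(\mathsf E)=t\dim\mathsf E-\sum_{k\in\mathcal K_c}\dim(\mathsf E\cap\mathsf Y_k),\qquad e_c(\mathsf E)=\phi(\mathsf E)-\phi(\mathsf X[\{c\}]),$$
and let $\eta_c=e_c(\mathsf X)$.

Suppose $c\in B$ and $\mathsf X[B]\subseteq\mathsf E$. The projection of $\mathsf E$ onto the clusters outside $B$ has kernel $\mathsf X[B]$ and maps $\mathsf E\cap\mathsf Y_k$ into $\langle\mathcal V_k\rangle$. Applying (7) to the image with $s=t$ gives $\phi(\mathsf X[B])\le\phi(\mathsf E)$. In particular, $e_c\ge0$, and $e_c(\mathsf X[B])\le\eta_c$ whenever $c\in B$.

Each function $\mathsf E\mapsto\dim(\mathsf E\cap\mathsf Y_k)$ is supermodular, so $e_c$ is submodular. Being nonnegative, it satisfies $e_c(\mathsf E+\mathsf E')\le e_c(\mathsf E)+e_c(\mathsf E')$.

For $0\le j<C$, now take
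$$\mathsf E=\sum_{B\ni c,\ |B|=j+1}\mathsf X[B].$$
Then $\mathsf F_j\subseteq\mathsf E\subseteq\mathsf F_{j+1}$ and $e_c(\mathsf E)\le\epsilon_j\eta_c$, where $\epsilon_0=0$ and $\epsilon_j=\binom{C-1}{j}$ for $j\ge1$.

*Step 3: One inequality per level.* Let $\mathsf S=\mathsf E\cap\ker\pi_c$. For $k\in\mathcal K_c$, the projection onto $\langle\mathcal U_k\rangle$ is surjective on $\mathsf Y_k$ and zero on $\mathsf X_k+\mathsf S$. Since $\mathsf X_k\subseteq\mathsf Y_k$, summing over $k\in\mathcal K_c$ gives
$$\begin{aligned}
D_c+\sum_k\dim\frac{\mathsf X_k+\mathsf S}{\mathsf S}
&\le\sum_k\bigl[\dim\mathsf Y_k-\dim(\mathsf Y_k\cap\mathsf S)\bigr]\\
&=\sum_k\bigl[\dim\mathsf Y_k-\dim(\mathsf Y_k\cap\mathsf E)\bigr]+\sum_k\dim\pi_c(\mathsf Y_k\cap\mathsf E)\\
&\le t(h-\dim\mathsf E)+e_c(\mathsf E)-\eta_c+(t+1)\dim\pi_c\mathsf E\\
&\le t(h-\dim\mathsf S)+\dim\pi_c\mathsf F_{j+1}+(\epsilon_j-1)\eta_c .
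\end{aligned}$$
The third line uses the definition of $e_c$, and (7) with $s=t+1$.

The space $\mathsf S$ contains $\mathsf S'=\mathsf F_j\cap\ker\pi_c$, whose dimension is $f_j-\dim\pi_c\mathsf F_j$. Let $\delta=\dim(\mathsf S/\mathsf S')$. Working modulo $\mathsf S'$ instead of $\mathsf S$ raises the dimension of $\sum_{k\in\mathcal K_c}\mathsf X_k$ by at most $\delta$. Replacing $\mathsf S$ by $\mathsf S'$ in the last line raises that line by $t\delta$. Hence, modulo $\mathsf F_j\supseteq\mathsf S'$, the transmissions of cluster $c$ span a space of dimension at most
$$t(h-f_j+\dim\pi_c\mathsf F_j)+\dim\pi_c\mathsf F_{j+1}+(\epsilon_j-1)\eta_c-D_c .$$
Together, the clusters span $\mathsf X/\mathsf F_j$. With $\eta=\sum_c\eta_c\ge0$, we obtain
$$D\le(\tau-1)(h-f_j)+tm_j+m_{j+1}+(\epsilon_j-1)\eta,\qquad 0\le j<C. \tag{9}$$

*Step 4: Combining the levels.* Define
$$\nu_C=0,\qquad i\nu_{i-1}=1+(\tau-1-ti)\nu_i\quad(i=C,\dots,1), \tag{10}$$
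and $\omega_j=\nu_j-\nu_{j+1}$. These weights are nonnegative. Indeed, $\nu_{C-1}=1/C$, and if $i<C$ and $\nu_i\ge\nu_{i+1}\ge0$, then (10) gives $i\nu_{i-1}\ge(i+1)\nu_i$.

We claim that
$$\sum_{j=0}^{C-1}\omega_j\epsilon_j\le\nu_0. \tag{11}$$
Put $a_j=\nu_j\binom{C-1}{j}$ and $\Sigma_j=\sum_{i=j}^{C-1}\omega_i\binom{C-1}{i}$. For $1\le j<C$, we show
$$\Sigma_j\le\Bigl(2-\frac1{C-j}\Bigr)a_j\le a_{j-1}.$$
The right inequality follows from (10) and $t\ge2$. The left one is an equality for $j=C-1$. For $1\le j\le C-2$, put $r=C-1-j$. Downward induction gives
$$\Sigma_j=a_j-\frac{j+1}{r}a_{j+1}+\Sigma_{j+1}\le a_j+\frac{2r-3}{r}a_{j+1}.$$
For $r=1$, this is at most $a_j$. For $r\ge2$, the bound $a_{j+1}\le ra_j/(2r-1)$ makes it at most $\bigl(2-\frac2{2r-1}\bigr)a_j$. Both are at most $\bigl(2-\frac1{r+1}\bigr)a_j$. This completes the induction, and $\Sigma_1\le a_0=\nu_0$ is (11).

Multiply (9) by $\omega_j$ and sum over $j$. The coefficient of $\eta$ is nonpositive by (11). Using (8) and (10),
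$$\begin{aligned}
\nu_0D&\le\nu_0(\tau-1)h+\sum_{i=1}^C(f_i-f_{i-1})\bigl[i\nu_{i-1}-(\tau-1-ti)\nu_i\bigr]\\
&=\bigl(\nu_0(\tau-1)+1\bigr)h .
\end{aligned}$$
Finally, multiply (10) by $z_i$ and sum over $i\in[C]$. By (1), the sum telescopes to $(\tau-1)\nu_0=Z-1$. Hence $L\ge h\ge L_{\rm tol}$.

### B. All Schemes with $C\le t+1$

Let $\bar h_j$ be the mean of $h_B$ over the sets of size $j$. The mean of $E_B(h)$ over these sets is
$$\bar E_j=\bigl(j(t+2)-C-1\bigr)\bar h_j-j\bar h_{j-1}+(C-j)(t+1)\bar h_{j+1}.$$
Set $\lambda_0=0$, $\lambda_1=1$, and, for $1\le j<C$,
$$(j+1)\lambda_{j+1}=\bigl(j(t+2)-C-1\bigr)\lambda_j+(C-j+1)(t+1)\lambda_{j-1}.$$
Since $C\le t+1$, all $\lambda_j$ are nonnegative. Rescale them to have sum $1$. The recursion cancels $\bar h_1,\dots,\bar h_{C-1}$. Thus there is a constant $\kappa$ such that $\sum_j\lambda_j\bar E_j=\kappa h_{[C]}$ for every set function with $h_\emptyset=0$. By (6), $D\le\kappa h_{[C]}$.

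To find $\kappa$, consider the set function $\chi^A_B=\mathbf 1\{A\cap B\ne\emptyset\}$. Substitution gives
$$E_B(\chi^A)=\tau-1+\sum_{c\in A}\mathbf 1\{(A-c)\cap B=\emptyset\}-\bigl(t(C-|A|)-1\bigr)\mathbf 1\{A\cap B=\emptyset\}.$$
Let $h^*=\sum_{A\subseteq[C]}g_{|A|}\chi^A$. For nonempty $B$,
$$E_B(h^*)=(\tau-1)gZ+\sum_{A:\,A\cap B=\emptyset}\Bigl[(C-|A|)g_{|A|+1}-\bigl(t(C-|A|)-1\bigr)g_{|A|}\Bigr].$$
Every bracket vanishes by (3). Since $h^*_{[C]}=g(Z-1)$, we get $\kappa=(\tau-1)Z/(Z-1)$. Hence $L\ge L_{\rm tol}$.

### C. All Schemes with $C\ge t+2$

Let $\tilde Z=(t+1)^{C-1/t}$. The number $Z$ is the degree-$C$ Taylor polynomial of $(1+x)^{C-1/t}$ evaluated at $x=t$. Since $z_{C+1}=-z_C/(C+1)$ and $z_C\le t^C$, the Lagrange remainder gives $0\le Z-\tilde Z\le t^C/(C+1)$. Theorem 3 yields $L\ge L_{\rm tol}/(1+\varepsilon)$, where
$$\varepsilon=\frac{Z-\tilde Z}{Z(\tilde Z-1)}\le\frac{t^C}{(C+1)\tilde Z(\tilde Z-1)}.$$

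- For $(C,t)=(4,2)$, we have $Z=47.375$ and $\tilde Z>46.76$, so $\varepsilon<0.0003$.
- For $t=2$ and $C\ge5$, the right side decreases in $C$ and is below $0.0003$ at $C=5$.
- For $t\ge3$, we have $(1+1/t)^C\ge2\ge(t+1)^{1/t}$, so $t^C\le\tilde Z$. Also $C\ge5$ and $\tilde Z\ge4^{14/3}>645$. Hence $\varepsilon<1/(6\cdot644)<0.0003$.

Together with part (b), this proves part (c).

## Appendix D: Proof of Theorem 4

*Converse.* Write $h=h_{\{1,2\}}$ and $h_c=h_{\{c\}}$. Inequalities (5) and (6) give the following, together with their mirror images:
$$(t_1+1)h_1\ge D_1, \tag{12}$$
$$(t_1+1)h\ge D_1+h_2, \tag{13}$$
$$(t_1+1)h+(t_2-1)h_2\ge D, \tag{14}$$
$$(\tau+1)h\ge D+h_1+h_2. \tag{15}$$
Eliminating $h_2$ from (13) and (14) gives $h\ge L_1$. Substituting the lower bounds (12) and (14) into (15) gives $h\ge L_1'$. Substituting (14) and its mirror image into (15) gives $h\ge L_0$. Symmetry gives $h\ge L_2$ and $h\ge L_2'$.

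*Achievability.* Use Section VI-B with $g=1$ and a rectangle $J_1\times J_2\subseteq\Gamma$. Unless stated otherwise, $W_{c,x}$ consists of all zero-sum functions supported on the intersection of the rectangle with the $c$-line through $x$. Then $Y$ is a $J_1\times J_2$ matrix with total sum zero. In each code below $0\notin J_2$, so worker $(2,0)$ knows $Y_1$.

*Code 1.* Take $J_1=[0:t_1]$ and $J_2=\{1\}$. Then $Y_2=0$, and worker $(2,0)$ sends all entries of $Y$ but one. The type is
$$\bigl(t_1;\ t_1(t_1+1),\ 0\bigr).$$

*Code 2.* Take $J_1=[0:t_1]$ and $J_2=[t_2]$, and set $W_{2,x}=0$ when $x_2=0$. Worker $(2,0)$ knows $Y$ and again sends all entries but one. The type is
$$\bigl((t_1+1)t_2-1;\ (t_1+1)t_1t_2,\ (t_1+1)t_2(t_2-1)\bigr).$$

*Code 3.* Take $J_c=[t_c]$, and set $W_{2,x}=0$ when $x_2=0$ and $x_1\in[t_1-1]$. Worker $(2,0)$ sends $t_1-1$ row sums, which involve only $Y_1$. It also sends the entries in $[t_1-1]\times[t_2-1]$, which it can compute because it receives nothing from those rows. Worker $(1,0)$ knows $Y_2$ and sends $t_2-1$ column sums, which involve only $Y_2$. These symbols determine $Y$. The type is
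$$\bigl(t_1t_2-1;\ (t_1^2-1)t_2,\ (t_2-1)(t_1t_2+1)\bigr).$$

All three codes are decodable by Lemma 2. List them in the order $1,2,3,3',2',1'$, where a prime exchanges the clusters. Substitution shows that the five consecutive pairs meet the bounds $L_1,L_1',L_0,L_2',L_2$, respectively, with equality.

The demand vectors of these codes form a polygonal path in the nonnegative quadrant that joins the two axes and avoids the origin. Hence $(D_1,D_2)$ is a nonnegative rational combination of the demand vectors of some consecutive pair. By Section VI-A, the same combination of codes is a valid scheme. Its load equals one of the five lower bounds, so it is optimal.

## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Commun. ACM*, vol. 51, no. 1, 2008.

[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

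[3] C. Li, M. Cheng, and Y. Wu, "Dynamic coded distributed computing with joint file placement and Reduce function reassignment," arXiv:2609.39373, 2026.

[4] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[5] J. Wang, M. Cheng, K. Wan, and G. Caire, "Placement delivery array construction via Cartesian product for coded caching," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[6] N. Woolsey, R.-R. Chen, and M. Ji, "A new combinatorial coded design for heterogeneous distributed computing," *IEEE Trans. Commun.*, vol. 69, no. 9, 2021.

[7] Y. Wang and Y. Wu, "Coded distributed computing with pre-set data placement and output functions assignment," *IEEE Trans. Inf. Theory*, vol. 71, no. 3, 2025.

[8] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," arXiv:1901.05921, 2019.

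[9] K. Wan, H. Wei, M. Cheng, and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006, 2026.

[10] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[11] A. Sengupta, R. Tandon, and T. C. Clancy, "Improved approximation of storage-rate tradeoff for caching via new outer bounds," in *Proc. IEEE ISIT*, 2015.

[12] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[13] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.
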